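# A Second Critical Window for Learning Block Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the label distribution of a network can be learned when the number $M$ of vertices grows and the signal is near the Kesten–Stigum threshold. For dense rank-one models with symmetric labels and a continuous transition, learning does not begin in the spectral window of width $M^{-1/3}$. If two label laws first differ in their $k$th moment, $k\ge4$, one network separates them only at distance $M^{-1/k}$ above the threshold. At the threshold itself, order $M^{k/3-1}$ independent networks are necessary and sufficient. Both statements follow from one Gaussian limit theorem, which holds below, at and above the threshold and for any number of networks. Its information is a Hermite moment of the posterior overlap, whose scale we determine across the transition. For a single network, the limit is attained without knowledge of the signal strength. In the three-block model of Yang and Wu, we obtain the exact local minimax risk of the edge contrast for growing networks. The window for learning its block proportions has width $M^{-1/4}$.

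## 1. Introduction

Large block models have a sharp transition. Below it, one network does not permit consistent estimation of the model [4, 17, 18]. A fixed distance above it, the model can be learned under suitable conditions [1, 8]. Spectral statistics change their behavior in a window of width $M^{-1/3}$ around the transition [3, 6]. We ask where in this transition the sizes of the communities become learnable, and with what exact accuracy.

The question arises from the work of Yang and Wu [23]. In their degree-balanced three-block model, triangles identify only a product of the block proportion and the edge contrast. The proportion first enters the likelihood at sixth order, through a bowtie. They determine the exact minimax risk from $n\to\infty$ networks of fixed size and leave growing networks open. When $M$ grows, no finite list of motifs carries all the information, and the sum over motifs diverges at the threshold.

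Let $s$ denote the signal strength, normalized so that the threshold is $s=1$, and put $\varepsilon=s^2-1$. Suppose that two symmetric label laws have equal moments below order $k\ge4$, and that their $k$th moments differ by $\Delta$. We prove that the log-likelihood ratio of $n$ networks is
$$
\Delta\sqrt{nJ}\,\zeta-\tfrac12\Delta^2nJ+o_P(1),\qquad \zeta\Rightarrow N(0,1),
$$
whenever $nJ$ has a positive finite limit. The information per network satisfies
$$
J\ \begin{cases}
\sim \dfrac{M^{1-k/2}}{(k/2)!}\Big\{\dfrac{s^6}{2(1-s^2)}\Big\}^{k/2}, & M^{1/3}\varepsilon\to-\infty,\\[8pt]
\asymp M^{1-k/3}, & M^{1/3}\varepsilon=O(1),\\[4pt]
\sim M\varepsilon^k/k!, & M^{1/3}\varepsilon\to+\infty .
\end{cases}\tag{1}
$$

The information thus tends to zero throughout the spectral window, and reaches order one only at $\varepsilon\asymp M^{-1/k}$. In the range $M^{-1/3}\ll\varepsilon\ll M^{-1/k}$, the posterior overlap with the true labels already concentrates at its supercritical value. Even so, no test based on one network distinguishes the two laws better than guessing. Each even moment has its own critical window.

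### 1.1 Relation to existing work

Decelle et al. [8] predicted that block-model parameters are learnable in the detectable phase and not in the undetectable phase. Contiguity and likelihood-ratio limits below the threshold are proved in [4, 11, 17, 18]. Mutual information and overlap at fixed signal strength are determined in [9, 16]. Above the threshold, Abbe, Li and Sly [1] learn sparse graphons, and Zhong, Su and Fan [24] learn the prior of a spiked matrix. These results keep the signal strength fixed, so they do not resolve the scales in (1).

Le Minh [15] studies several networks at the recovery boundary of a contextual block model. The target there is visible in cycle statistics. Finitely many networks suffice at the boundary, and one suffices at distance of order $(\log M/M)^{1/3}$ above it. Our label laws give identical cycle means, and both conclusions change. Skeja et al. [20] find sharp thresholds for low-degree tests between two planted models, whereas our lower bounds apply to all tests.

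The proofs use the cavity method of spin-glass theory [22], which was applied to planted models in [11]. The preliminary overlap bound follows El Alaoui and Krzakala [10], with a Lindeberg step as in [9]. Adding side information to control overlap fluctuations is standard [5, 16]. Combining it with a differential inequality at criticality is suggested by the ghost field of percolation [2]. The exponent $1/3$ for the overlap is the one expected from random matrix theory. The new conclusions are the information formula through the transition, the windows $M^{-1/k}$, and their exact limit experiments.

### 1.2 Paper outline and notation

Section 2 introduces the model and determines the overlap. Section 3 gives the limit experiment and the critical windows. Section 4 treats the three-block model, and Section 5 discusses scope. Proofs are in the Supplement.

**Notation.** All limits are as $M\to\infty$. We write $\mathrm{He}_k$ for the probabilists' Hermite polynomial, $\Phi$ for the standard normal distribution function, and $\varepsilon_+=\max(\varepsilon,0)$. The norm $\|\cdot\|$ of a vector, matrix or tensor is the Euclidean one. Constants $c,C$ may depend on the fixed model constants and on the order of a moment, but not on $M$, $n$, $s$ or the label law.

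## 2. The posterior overlap across the threshold

### 2.1 Model settings

Fix $p\in(0,1)$ and $s_0\in(0,1)$, and put $\sigma^2=p(1-p)$. Labels $x_1,\dots,x_M$ are drawn independently from a law $\pi$. Given the labels, the edges are independent, with
$$
\mathbb P(A_{ij}=1\mid x)=p+\sigma\theta x_ix_j,\qquad \theta=s/\sqrt M,\qquad s\ge s_0 .
$$
Write $P_\pi$ for the law of $A$. We observe $n\ge1$ independent copies, with the labels redrawn each time. The quantities $n$, $s$ and $\pi$ may depend on $M$. Negative signals reduce to positive ones by taking the complementary graph.

For independent $X\sim\pi$ and $G\sim N(0,1)$, let $\psi_\pi(u)$ be the Kullback–Leibler divergence of the law of $\sqrt u\,X+G$ from $N(0,1)$. Fix $B\ge1$ and $c_0>0$. Every label law below is assumed to satisfy the following condition.

**Condition 1 (Continuous transition).** The law $\pi$ is symmetric, has variance one, is supported in $[-B,B]$, and satisfies
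$$
\psi_\pi(u)\le u^2/4-c_0u^3,\qquad 0\le u\le 2B^2 .
$$

The laws satisfying Condition 1 form a convex set, because $\psi_\pi$ is convex in $\pi$. For a fixed law, $\psi_\pi(u)=u^2/4-u^3/6+O(u^4)$. The inequality therefore holds for some $c_0$ as soon as $\psi_\pi(u)<u^2/4$ for all $u>0$. If instead $\psi_\pi(u)>u^2/4$ somewhere, the information-theoretic transition occurs before $s=1$ [16]. The next lemma gives a simple sufficient condition.

**Lemma 2.1.** *Every symmetric law with variance one and support in $[-\sqrt5,\sqrt5]$ satisfies Condition 1 with $B=\sqrt5$ and an absolute constant $c_0$.*

### 2.2 Overlap scales

Let $x^1,x^2,\dots$ be independent draws, called replicas, from the posterior given one network. Write $\langle\cdot\rangle$ for their expectation, and set
$$
\nu(\cdot)=\mathbb E\langle\cdot\rangle,\qquad R_{ab}=\frac1M\sum_{i=1}^Mx_i^ax_i^b,\qquad R=R_{12}.
$$
By Bayes' rule, the true labels are distributed as one more replica. Define
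$$
\rho=\begin{cases}(M|\varepsilon|)^{-1/2},&\varepsilon<-M^{-1/3},\\ M^{-1/3},&|\varepsilon|\le M^{-1/3},\\ \varepsilon,&\varepsilon>M^{-1/3}.\end{cases}
$$
The following theorem shows that $\rho$ is the scale of the overlap.

**Theorem 2.2 (Overlap across the threshold).** *Suppose $\varepsilon_+\to0$. Then $\nu(R^j)\asymp\rho^j$ for every even $j$. Moreover:*

*(a) If $M^{1/3}\varepsilon\to-\infty$, the moments of $R/\rho$ converge to those of $N(0,1)$.*

*(b) If $M^{1/3}\varepsilon\to+\infty$, then $R^2/\varepsilon^2\to1$ and $R_{12}R_{13}R_{23}/\varepsilon^3\to1$ in every $L^j(\nu)$.*

In case (b), $R_{ab}$ is asymptotically $\varepsilon e_ae_b$ for signs $e_a$. The signs reflect the symmetry $x\mapsto-x$.

## 3. Limit experiments and critical windows

### 3.1 Gaussian likelihood limit

Fix laws $\pi_0,\pi_1$ whose moments first differ at order $k$. Then $k$ is even and at least four. Let $\mathfrak P$ be the set of laws that satisfy Condition 1 and have the same moments as $\pi_0$ below order $k$. For $\pi\in\mathfrak P$, put $\Delta(\pi)=\int x^k\,d(\pi-\pi_0)$. With $\nu$ computed under $\pi_0$, define
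$$
J=\frac{s^{2k}M^{1-k/2}}{k!}\,\nu\big\{\mathrm{He}_k(\sqrt M R)\big\}.\tag{2}
$$
The main theorem identifies $J$ as the information about the $k$th moment.

**Theorem 3.1 (Limit experiment).** *If $\varepsilon_+\to0$, then $J\asymp M\rho^k$ and (1) holds. Suppose also that $nJ\to\gamma\in(0,\infty)$. There are statistics $\zeta_M$ such that, under $P_{\pi_0}^{\otimes n}$, we have $\zeta_M\Rightarrow N(0,1)$ and*
$$
\log\frac{dP_\pi^{\otimes n}}{dP_{\pi_0}^{\otimes n}}=\sqrt\gamma\,\Delta(\pi)\,\zeta_M-\frac\gamma2\Delta(\pi)^2+o_P(1)
$$
*for every sequence $\pi\in\mathfrak P$.*

The limit is one observation of the $k$th moment with noise $N(0,1/\gamma)$. Higher moments do not affect it.

### 3.2 Critical windows

Theorem 3.1 determines when two label laws can be distinguished. In the next result, $s\ge s_0$ may be any sequence for which the edge probabilities lie in $[0,1]$.

**Corollary 3.2 (Windows and sample sizes).** *Let $d_M$ be the total variation distance between $P_{\pi_0}^{\otimes n}$ and $P_{\pi_1}^{\otimes n}$. Then $d_M\to0$ if $nM\rho^k\to0$, and $d_M\to1$ if $nM\rho^k\to\infty$. In particular, at $s=1$ the transition occurs at $n\asymp M^{k/3-1}$. If $n=1$ and $s^2=1+tM^{-1/k}$ with $t$ fixed, then*
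$$
d_M\longrightarrow2\Phi\Big(\frac{|\Delta(\pi_1)|\,t_+^{k/2}}{2\sqrt{k!}}\Big)-1 .
$$

Every even $k\ge4$ occurs. For example, take the uniform law on $[-\sqrt3,\sqrt3]$ and perturb its density by the Legendre polynomial of degree $k$ for that interval. Lemma 2.1 covers both laws.

### 3.3 Unknown signal strength

The statistic $\zeta_M$ depends on $s$. The next theorem shows that, in the single-network window, this dependence can be removed at no cost.

**Theorem 3.3 (Attainment with unknown signal).** *Let $n=1$ and fix $0<t_1<t_2$. There are statistics $\hat\varepsilon$ and $\hat\zeta$, not depending on $s$, such that $\hat\varepsilon/\varepsilon\to1$ and $\hat\zeta-\zeta_M\to0$ in $P_\pi$-probability, uniformly over $\pi\in\mathfrak P$ and $M^{1/k}\varepsilon\in[t_1,t_2]$.*

## 4. Exact risk in the three-block model

In the model of [23], two opposing blocks each have proportion $1/(2\lambda)$, and the remaining vertices are neutral. This is our model with the law $\pi_\lambda$ that gives mass $1/(2\lambda)$ to each of $\pm\sqrt\lambda$ and the rest to zero. Its fourth moment is $\lambda$, so $k=4$. The edge contrast is $\tau=2\sigma s\lambda/\sqrt M$.

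Let $\Lambda\subset[1,5]$ be a nondegenerate compact interval, and define the bounded-normal minimax risk
$$
\mathsf M(v,\Lambda)=\inf_\delta\sup_{\lambda\in\Lambda}\mathbb E\{\delta(\lambda+\sqrt v\,G)-\lambda\}^2 .
$$

**Corollary 4.1 (Exact local risk for growing networks).** *If $\varepsilon_+\to0$ and $nJ\to\gamma\in(0,\infty)$, then*
$$
\frac{M}{4\sigma^2s^2}\,\inf_T\sup_{\lambda\in\Lambda}\mathbb E_\lambda(T-\tau)^2\longrightarrow\mathsf M(1/\gamma,\Lambda).
$$
*For $n=1$, one estimator attains this limit at every $s$ in the window of Theorem 3.3.*

The total information takes the following values.

| Regime | $nJ$ |
|---|---|
| $M^{1/3}\varepsilon\to-\infty$ | $\sim ns^{12}/\{8M(1-s^2)^2\}$ |
| $M^{1/3}\varepsilon=O(1)$ | $\asymp nM^{-1/3}$ |
| $M^{1/3}\varepsilon\to+\infty$ | $\sim nM\varepsilon^4/24$ |

The bowtie information of [23] is $15\binom M5\theta^{12}\sim s^{12}/(8M)$, which is the first row for small $s$. The number of networks needed falls from order $M$ below the threshold to order $M^{1/3}$ at it. It reaches order one at $\varepsilon\asymp M^{-1/4}$.

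## 5. Discussion

For a growing network, the threshold acts as a point of nonidentification. The label law cannot be learned there from one network, and its moments become visible one at a time as the signal increases. Formula (2) expresses this hierarchy through the overlap alone.

The results concern dense rank-one models with symmetric labels and known $p$. The risk in Corollary 4.1 is local in $s$. Inside the spectral window, $J$ is given by (2), but only its order is evaluated. The attaining statistics are posterior averages, and we make no claim about their computational cost. Skewed labels, higher rank and sparse networks are not covered.

---

# Supplement

## Guide to the supplement

| Result | Proof |
|---|---|
| Lemma 2.1 | S5 |
| Theorem 2.2 | S1 (cavity expansion), S2 |
| Theorem 3.1 and Corollary 3.2 | S3 |
| Theorem 3.3 | S4 |
| Corollary 4.1 | S5 |

We assume $\varepsilon_+\to0$ unless stated otherwise. Because $s$ and $\pi$ may depend on $M$, every $o(\cdot)$ estimate is uniform in them. We pass to subsequences freely.

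## S1. The cavity expansion

In Sections S1 and S2 we add independent side observations $\sqrt h\,x_i+G_i$, with $G_i\sim N(0,1)$ and $0\le h\le1$. The posterior conditions on these as well, and $h=0$ is the original model. Put
$$
\widetilde R=|R|+M^{-1/2}+\sqrt h .
$$
Let $\mathbb Q$ be the law under which the edges are independent Bernoulli$(p)$ variables and the side observations are standard normal. With $Y_{ij}=(A_{ij}-p)/\sigma$, the likelihood ratio of an edge given the labels is $1+\theta x_ix_jY_{ij}$. Write $\mu_l=\mathbb E_{\mathbb Q}Y_{ij}^l$, so that $\mu_1=0$ and $\mu_2=1$.

Choose $d$ *cavity* vertices, with $d$ fixed, and write $\xi_i^a$ for their labels in replica $a$. Let $R^-_{ab}$ be $R_{ab}$ without the cavity terms. Let $\langle\cdot\rangle_0$ be the posterior given the data that involve no cavity vertex, and put $\nu_0=\mathbb E\langle\cdot\rangle_0$. Under $\langle\cdot\rangle_0$, the $\xi_i^a$ are independent draws from $\pi$, independent of the other labels.

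Let $\ell(x)$ be the likelihood ratio of the remaining data. Then
$$
\Gamma_m:=\mathbb E_{\mathbb Q}\prod_{a\le m}\ell(x^a)=\exp\Big(h\sum_i\sum_{a<b\le m}\xi_i^a\xi_i^b\Big)\prod_{ij}(1+z_{ij}),\tag{3}
$$
where the product is over pairs that meet the cavity, and
$$
z_{ij}=\sum_{E\subseteq[m],\,|E|\ge2}\mu_{|E|}\theta^{|E|}\prod_{a\in E}x_i^ax_j^a .
$$
The first lemma computes $\nu$ by extrapolating in the number of replicas.

**Lemma S1.1.** *Fix $r\ge1$ and $L\ge2$. For a function $f$ of $r$ replicas, put $F(m)=\nu_0(f\Gamma_m)$ for $m\ge r$. With $\nabla$ the forward difference,*
$$
\nu(f)=\sum_{l<L}\binom{1-r}{l}(\nabla^lF)(r)+O\big(\mathbb E\,\langle|f|\rangle_0\langle\widetilde R^L\rangle_0\big).\tag{4}
$$
*The sum equals $F(1)$ when $F$ is a polynomial of degree less than $L$. Moreover, $\nu(f)\asymp\nu_0(f)$ for $f\ge0$.*

*Proof.* Given the data outside the cavity, the remaining data have density $\langle\ell\rangle_0$ with respect to $\mathbb Q$. Hence
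$$
\nu(f)=\mathbb E\,\mathbb E_{\mathbb Q}\Big[\Big\langle f\prod_{a\le r}\ell(x^a)\Big\rangle_0\langle\ell\rangle_0^{1-r}\Big].\tag{5}
$$
There are $O(M)$ cavity edges and $\theta^2=O(1/M)$. Every fixed positive or negative $\mathbb Q$-moment of $\ell(x)$ is therefore bounded, uniformly in $x$. By Jensen's inequality, the same holds for $\langle\ell\rangle_0$. The weight of $f$ in (5) is thus bounded above and below, which proves the last assertion.

We use hypercontractivity [19, Chapters 10–11]: for each $j\ge2$ there is $\beta>1$ such that multiplying the degree-$l$ part of a function by $\beta^{-l}$ is a contraction from $L^2(\mathbb Q)$ to $L^j(\mathbb Q)$. Apply it to $\langle\ell\rangle_0-1$ computed with $(\beta\theta,\beta^2h)$ in place of $(\theta,h)$. By (3) with $m=2$,
$$
\|\langle\ell\rangle_0-1\|_{L^j(\mathbb Q)}^2\le\Big\langle\exp\Big\{\beta^2(s^2R^-+h)\sum_i\xi_i^1\xi_i^2+\frac CM\Big\}\Big\rangle_0-1\le C\langle\widetilde R^2\rangle_0 .
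$$
The last step uses that the cavity labels are centered.

Now substitute in (5) the expansion
$$
z^{1-r}=\sum_{l<L}\binom{1-r}l(z-1)^l+O\{|z-1|^L(1+z^{1-r-L})\},\qquad z=\langle\ell\rangle_0 .
$$
Each factor $z$ introduces one more replica, which gives the sum in (4). Hölder's inequality bounds the remainder. The statement about polynomials is Newton's interpolation formula. ∎

Applying the expansion at one vertex gives identities for the overlap moments.

**Lemma S1.2.** *For each integer $j\ge0$,*
$$
s^4\nu(R_{12}^jR_{13}R_{23})=\varepsilon\,\nu(R^{j+1})+h\,\nu(R^j)+\frac jM\nu(R^{j-1})+O\Big\{\nu(\widetilde R^{j+3})+\frac{\nu(\widetilde R^j)}M\Big\}.\tag{6}
$$

*Proof.* Take $d=1$ and $L=3$. Put $v_{ab}=s^2R^-_{ab}+h$ and $v=\max_{a<b\le m}|v_{ab}|$. By (3), $\log\Gamma_m$ is the sum of $\sum_{a<b}v_{ab}\xi^a\xi^b$, a cubic form in $\xi$ of size $O(M^{-1/2})$, and a term $O(1/M)$. The cubic form is odd under $\xi\mapsto-\xi$, so it changes integrals of even functions by only $O(1/M)$. Expanding the exponential and integrating over $\xi\sim\pi^{\otimes m}$ gives
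$$
\int\Gamma_m=1+O(v^2+M^{-1}),\qquad\int(\xi^1\xi^2)^2\Gamma_m=1+O(v^2+M^{-1}),
$$
$$
\int\xi^1\xi^2\Gamma_m=v_{12}+\sum_{c=3}^mv_{1c}v_{2c}+O(v^3+M^{-1}).
$$

Let $g$ be a monomial of degree $l\ge1$ in the overlaps, and let $g^-$ be the same monomial in the $R^-_{ab}$. The first integral, Lemma S1.1 and Hölder's inequality give
$$
\nu_0(g^-)=\nu(g)+O\{\nu(\widetilde R^{l+2})+M^{-1}\nu(\widetilde R^{l-1})\}.\tag{7}
$$
By exchangeability of the vertices, $\nu(R^{j+1})=\nu\{\xi^1\xi^2(R^-+\xi^1\xi^2/M)^j\}$. Expand the power and apply (4). The sum over $c$ has $m-2$ terms with equal expectations, and $m-2$ extrapolates to $-1$. Up to the error in (6), we obtain
$$
\nu(R^{j+1})=\nu_0\{(R^-)^j(v_{12}-v_{13}v_{23})\}+\frac jM\nu_0\{(R^-)^{j-1}\}.
$$
Now use (7) and $h\le\widetilde R^2$. ∎

## S2. Proof of Theorem 2.2: the overlap

Put $y=x/\sqrt M$, $\bar y=\langle y\rangle$, $q=\|\bar y\|^2$ and $T_a=\bar y\cdot y^a$. The moment
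$$
\nu(R^j)=\mathbb E\|\langle y^{\otimes j}\rangle\|^2
$$
is nonnegative. It is nondecreasing in $h$ and $s$, because weaker data are obtained by adding noise or by resampling edges. The standard derivative formula for a Gaussian channel is $\partial_h\mathbb E\|\langle f\rangle\|^2=\mathbb E\|\mathrm{Cov}(f,x)\|^2$, where the covariance is taken under the posterior. It gives
$$
\partial_h\nu(R^j)=M\,\nu\{R^j(R-T_1-T_2+q)\}.\tag{8}
$$

**Step 1: a preliminary bound.** Suppose that $\alpha\to0$, $\alpha\ge M^{-1/7}$, $\varepsilon_+=o(\alpha)$ and $h=o(\alpha^3)$. We show that
$$
\nu(|R|>\alpha)\le CM\exp(-cM\alpha^6).\tag{9}
$$

Condition on the true labels $x^*$. For $w\in M^{-1}\mathbb Z$, let $Z(w)$ be the $\pi^{\otimes M}$-integral of the network likelihood ratio over the slice $x\cdot x^*/M\in[w,w+1/M)$. Slices of measure zero are omitted.

We first pass to Gaussian edges. Replacing $\log(1+\theta x_ix_jY_{ij})$ by $\theta x_ix_jY_{ij}-\theta^2x_i^2x_j^2/2$ changes $\log Z(w)$ by at most
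$$
C\sqrt M+C\|(Y_{ij}^2-1)_{i\ne j}\|_{\rm op}.
$$
This has expectation $O(\sqrt M)$, since the entries are bounded, independent up to symmetry, and have means $O(\theta)$. Next replace the $Y_{ij}$, one at a time, by $N(\theta x_i^*x_j^*,1)$ variables. The means agree and the variances differ by $O(\theta)$. The second and third derivatives of $\log Z(w)$ are $O(\theta^2)$ and $O(\theta^3)$. The expectation thus changes by $O(M^2\theta^3)=O(\sqrt M)$.

In the Gaussian model, the term containing $x^*$ equals $s^2(w\,x\cdot x^*-Mw^2/2)+O(1)$ on the slice. Interpolate the remaining terms, linearly in the variances, from
$$
\sum_i\big(s\sqrt{|w|}\,G_ix_i-s^2|w|x_i^2/2\big).
$$
By Gaussian integration by parts, the derivative of the expected logarithm along this interpolation is
$$
-\tfrac14s^2M\,\mathbb E\langle R^2-2|w|R\rangle+O(1)\le\tfrac14s^2Mw^2+O(1).
$$
At the initial point we drop the slice constraint, and the integral factorizes. Therefore
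$$
\mathbb E\{\log Z(w)\mid x^*\}\le\sum_i\chi_w(x_i^*)-\tfrac14s^2Mw^2+C\sqrt M,
$$
where
$$
\chi_w(t)=\mathbb E\log\int\exp\big(s\sqrt{|w|}\,G\xi+s^2wt\xi-s^2|w|\xi^2/2\big)\,\pi(d\xi).
$$
The function $\chi_w$ is bounded, and its $\pi$-mean is $\psi_\pi(s^2|w|)$ by symmetry. For $|w|\ge\alpha/2$, Condition 1 gives
$$
\psi_\pi(s^2|w|)-\tfrac14s^2w^2\le\tfrac14s^2\varepsilon w^2-c_0s^6|w|^3\le-c\alpha^3 .
$$

The original $\log Z(w)$ extends to a convex $C\sqrt M$-Lipschitz function of the edge indicators. By Talagrand's inequality [21], it deviates by $t$ from its conditional mean with probability at most $Ce^{-ct^2/M}$. Hoeffding's inequality gives the same bound for $\sum_i\chi_w(x_i^*)$. Hence $\sum_{|w|\ge\alpha/2}Z(w)\le e^{-c_1M\alpha^3}$ for some $c_1>0$, outside an event of probability $CMe^{-cM\alpha^6}$.

Given $x^*$, the likelihood ratio of the side observations at any $x$ has mean at most $e^{ChM}$. By Markov's inequality, including it multiplies the last sum by at most $e^{c_1M\alpha^3/3}$, outside an event of probability $e^{-cM\alpha^3}$. The full likelihood ratio is less than $e^{-c_1M\alpha^3/3}$ with probability at most $e^{-c_1M\alpha^3/3}$. Dividing proves (9).

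**Step 2: sharp upper bounds.** Fix $D\ge2$. Let $\bar\rho\to0$ satisfy $\bar\rho\ge\varepsilon_++M^{-1/3}$. Suppose that $\nu(|R|>\sqrt{\bar\rho})$ decays faster than every power of $M$, uniformly for $h\le(D+2)\bar\rho^2$. We claim that, for even $j\ge2$,
$$
N:=\nu(R^j)^{1/j}\le C\bar\rho,\qquad h\le D\bar\rho^2.\tag{10}
$$

Put $K=\langle yy^\top\rangle$. As positive semidefinite kernels in $(y^1,y^2)$,
$$
y^1\cdot y^2\succeq T_1T_2/q,\qquad y^1\cdot Ky^2\succeq T_1T_2 .
$$
Also $q=\langle T_1\rangle\le\langle T_1^j\rangle^{1/j}$. The Schur product theorem therefore gives
$$
\langle R_{12}^{j-1}R_{13}R_{23}\rangle\ge\frac{\langle T_1^j\rangle^2}{q^{j-1}}\ge\langle T_1^j\rangle^{(j+1)/j}.\tag{11}
$$
When $q=0$, we have $T_1=0$ and the outer inequality still holds.

If $N\ge\bar\rho$, the right side of (6) at index $j-1$ is at most $C\bar\rho N^j$. Here the hypothesis on $|R|$ bounds $\nu(\widetilde R^{j+2})$. By (11) and Jensen's inequality, $\nu(T_1^j)^{(j+1)/j}\le C\bar\rho N^j$. Thus, for a large constant $C_1\ge2j$, the inequality $N\ge C_1\bar\rho$ implies $\nu(T_1^j)^{1/j}\le N/4$.

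Put $g(h)=\nu(R^{j-1})\le N^{j-1}$. Since $q\langle R^{j-1}\rangle\ge0$, formula (8) and Hölder's inequality give
$$
g'(h)\ge\tfrac12MN^j\qquad\text{whenever }N\ge C_1\bar\rho.\tag{12}
$$
Suppose that $g(h_1)>(C_1\bar\rho)^{j-1}$ for some $h_1\le(D+1)\bar\rho^2$. Because $g$ is nondecreasing, (12) gives $g'\ge\frac12Mg^{j/(j-1)}$ on $[h_1,h_1+\bar\rho^2]$. Such a function becomes infinite within time $2(j-1)/(C_1M\bar\rho)<\bar\rho^2$, which is impossible.

Hence $g\le(C_1\bar\rho)^{j-1}$ on $[0,(D+1)\bar\rho^2]$. At some $h\in[D\bar\rho^2,(D+1)\bar\rho^2]$ we then have $g'(h)\le C\bar\rho^{j-3}$. At this point, (12) and $M\bar\rho^3\ge1$ give $N\le C\bar\rho$. Monotonicity in $h$ proves (10).

By (9), the hypothesis holds for $\bar\rho=\varepsilon_++M^{-2/7}$. If $\varepsilon\le M^{-2/7}$, the resulting moment bounds and Markov's inequality verify it again for $\bar\rho=\varepsilon_++M^{-1/3}$. In either case,
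$$
\nu(R^j)\le C(\varepsilon_++M^{-1/3})^j,\qquad h\le2(\varepsilon_++M^{-1/3})^2.\tag{13}
$$

**Step 3: below and inside the spectral window.** Take $h=0$. If $M^{1/3}\varepsilon=O(1)$, the error in (6) at index one is $o(1/M)$. Therefore
$$
\nu(|R|^3)+|\varepsilon|\nu(R^2)\ge c/M .
$$
This gives $\nu(R^4)\ge cM^{-4/3}$. With (13) and Hölder's inequality, it follows that $\nu(R^j)\asymp\rho^j$ for all even $j$.

Suppose next that $M^{1/3}\varepsilon\to-\infty$. By (13), $|R|\le M^{-1/4}$ outside an event whose probability decays faster than every power of $M$. For even $j$, the left side of (6) at index $j-1$ is nonnegative by (11). If $N\ge M^{-1/2}$, we obtain
$$
|\varepsilon|N^2\le C/M+CM^{-1/2}N^2 .
$$
Thus $N\le C\rho$ in all cases. Since $\rho=o(|\varepsilon|)$, identity (6) now reads
$$
\nu\{(R/\rho)^{j+1}\}=j\,\nu\{(R/\rho)^{j-1}\}+o(1),\qquad j\ge0 .
$$
This is the recursion for normal moments, and (a) follows.

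**Step 4: above the window, with side information.** Suppose $M^{1/3}\varepsilon\to\infty$, and fix $\delta\in(0,1)$. Let $\Sigma$ be the posterior covariance of $y$. By (8), $\partial_h\nu(R)=M\,\mathbb E\|\Sigma\|^2$. By (13), some $h\in[\delta\varepsilon^2,2\delta\varepsilon^2]$ therefore satisfies
$$
\mathbb E\|\Sigma\|^2\le C/(\delta M\varepsilon)=o(\varepsilon^2).
$$
Since $\langle(R-q)^2\rangle=\|\Sigma\|^2+2\bar y\cdot\Sigma\bar y$, we have $R=q+o(\varepsilon)$ in $L^2$ at this $h$. By (13), the same holds in every $L^j$.

Identity (6) becomes $\mathbb E\{q^j(h+\varepsilon q-q^2)\}=o(\varepsilon^{j+2})$. Combining the cases $j=0,1,2$ gives
$$
\mathbb E(h+\varepsilon q-q^2)^2=o(\varepsilon^4).
$$
The quadratic has one root below $-c\delta\varepsilon$ and one root $q_+\in[\varepsilon,(1+2\delta)\varepsilon]$. As $q\ge0$, it follows that $q=q_++o(\varepsilon)$ in every $L^j$. Write $\nu_{\varepsilon,h}$ to display the parameters. Monotonicity in $h$ gives the following bounds, where for the first we also let $\delta\downarrow0$:
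$$
\nu_{\varepsilon,0}(R^4)\le\{1+o(1)\}\varepsilon^4,\qquad\nu_{\varepsilon,2\delta\varepsilon^2}(R^2)\ge\{1-o(1)\}\varepsilon^2.\tag{14}
$$

**Step 5: removing the side information.** Let $\mathcal K(\varepsilon,h)$ be the Kullback–Leibler divergence of the data from $\mathbb Q$. The I-MMSE formula [12] gives $\partial_h\mathcal K=M\nu(R)/2$.

Given all other data, edge $ij$ has $\mathbb Q$-density $1+\theta m_{ij}Y_{ij}$. Here $m_{ij}$ is the posterior mean of $x_ix_j$ without that edge, so $m_{ij}=\langle x_ix_j\rangle+O(\theta)$. By the chain rule for divergence,
$$
\partial_\theta\mathcal K=\{1+O(\theta)\}\,\theta\sum_{i<j}\mathbb E\,m_{ij}^2 .
$$
Uniformly over $0\le\varepsilon'\le\varepsilon$ and $h\le2\varepsilon^2$, this yields
$$
\partial_{\varepsilon'}\mathcal K(\varepsilon',h)=\tfrac14M\{\nu_{\varepsilon',h}(R^2)+o(\varepsilon^2)\}.\tag{15}
$$

Fix $\eta\in(0,1)$, and put $\varepsilon_1=(1-\eta)\varepsilon$ and $h=2\delta\varepsilon_1^2$. Since $0\le\partial_h\mathcal K\le CM\varepsilon$,
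$$
\mathcal K(\varepsilon,0)-\mathcal K(\varepsilon_1,0)\ge\mathcal K(\varepsilon,h)-\mathcal K(\varepsilon_1,h)-C\delta M\varepsilon^3 .
$$
Apply (15) and monotonicity to both differences, and then use (14) at $\varepsilon_1$. This gives
$$
\liminf\nu_{\varepsilon,0}(R^2)/\varepsilon^2\ge(1-\eta)^2-C\delta/\eta .
$$
Let $\delta\downarrow0$ and then $\eta\downarrow0$. With the first bound in (14), we obtain $\nu\{(R^2-\varepsilon^2)^2\}=o(\varepsilon^4)$ at $h=0$.

Finally, (6) at index one gives $\nu(R_{12}R_{13}R_{23})\sim\varepsilon^3$. The product of the three signs is therefore positive with probability tending to one. The bounds (13) give convergence in every $L^j$, which proves (b). ∎

## S3. Proofs of Theorem 3.1 and Corollary 3.2: the limit experiment

From now on $h=0$. Let $\varphi$ be a symmetric signed measure on $[-B,B]$, of bounded total variation, whose moments of orders $0,\dots,k-1$ vanish. Put $\Delta=\int x^k\,d\varphi$. In the next two lemmas, $J$ is computed under the current law $\pi$.

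A *mark* $\varphi_i^a$ inside a bracket means that, in the numerator of the posterior average, $x_i^a$ is integrated against $\varphi$ instead of $\pi$. When $\varphi\ll\pi$, this is multiplication by $(d\varphi/d\pi)(x_i^a)$. Formula (4) holds, with the same proof, for products of distinct marks at cavity vertices. In that case $\langle|f|\rangle_0$ is a product of total variations.

### S3.1 Expectations of marks

The following lemma shows that each marked vertex contributes a factor $\rho^k$, despite the dependence between vertices.

**Lemma S3.1.** *Let $f$ be a product of at most four distinct marks, placed on exactly $d$ vertices.*

*(i) We have $\nu(f)=O(\rho^{kd})$. If one vertex carries four marks, then $\nu(f)=O(\rho^{4k/3})$.*

*(ii) We have $M\nu(\varphi_1^1\varphi_1^2)=\Delta^2J+o(M\rho^k)$.*

*(iii) Suppose that $M^{1/3}\varepsilon\to\infty$ and that no vertex carries more than two marks. If every marked vertex carries two, then $\nu(f)=(\Delta^2\varepsilon^k/k!)^d+o(\varepsilon^{kd})$. Otherwise $\nu(f)=o(\varepsilon^{kd})$.*

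*Proof.* Use the marked vertices as the cavity and take $L=4k+1$. By Theorem 2.2, the remainder in (4) is $O(\rho^{4k+1})$. Put
$$
\omega=\rho+\max_{a<b}|R^-_{ab}|,
$$
where the maximum is over all replicas occurring in (4). Then $\omega\ge M^{-1/2}$, and all $\nu_0$-moments of $\omega/\rho$ are bounded. The function $\Gamma_m$ is bounded on real labels, so the event that $\omega$ exceeds a small constant is negligible.

*(i)* Regard $\Gamma_m$ as a polynomial in the marked labels. At a vertex with one mark, let the marked label range over the complex disc of radius $\omega^{-1}$. With two marks use radius $\omega^{-1/2}$, and with three or four use radius $\omega^{-1/3}$. A product of at most three labels at one vertex is then $O(\omega^{-1})$, and any longer product is $O(\omega^{-4/3})$.

For an edge leaving the cavity, $z_{ij}=O\{1/(M\omega)\}$, and its terms with $|E|\ge3$ total $O(M^{-3/2}/\omega)$. For an edge within the cavity, $z_{ij}=O\{1/(M\omega^2)\}$. Consequently, on this polydisc,
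$$
\Gamma_m=\exp\Big(s^2\sum_i\sum_{a<b}R^-_{ab}\xi_i^a\xi_i^b\Big)\Big\{1+O\Big(\frac1{\sqrt M\omega}\Big)\Big\}=O(1).\tag{16}
$$
Integration against $\varphi$ removes every Taylor term of degree less than $k$ in a marked label. By Cauchy's estimates, the integral of a bounded analytic function is at most a constant times its supremum times the product of the radii raised to the power $-k$. This product is $\omega^{kd}$, or $\omega^{4k/3}$ for four marks at one vertex. Formula (4) proves (i).

*(ii)* Let $g$ be a bounded function of the labels of one vertex in several replicas, centered under the product of copies of $\pi$. Apply (4) with two cavity vertices. On real labels $\Gamma_m=1+O(\omega)$, so the product of the values of $g$ at two vertices has expectation $o(1)$. The average of $g$ over all vertices therefore tends to zero in $L^2$. In particular, under both $\nu$ and $\nu_0$,
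$$
\frac1M\sum_jx_j^1x_j^2x_j^c\to0\quad(c\ge3),\qquad\frac1M\sum_j(x_j^1x_j^2)^2\to1
$$
in probability.

Return to one cavity vertex, with $|\xi^1|,|\xi^2|\le\omega^{-1/2}$. The two limits above give, uniformly on this polydisc,
$$
\sum_jz_{1j}=s^2R^-\xi^1\xi^2+o_P(1),\qquad\sum_jz_{1j}^2=\frac{s^4(\xi^1\xi^2)^2}M+o_P(1),\qquad\sum_j|z_{1j}|^3=o(1).
$$
Hence
$$
\Gamma_m=\exp\Big\{s^2R^-\xi^1\xi^2-\frac{s^4(\xi^1\xi^2)^2}{2M}\Big\}+o_P(1),
$$
and the error is bounded. By Cauchy's estimates and the Cauchy–Schwarz inequality, the error contributes $o(\rho^k)$ to $\nu_0(f\Gamma_m)$.

In the exponential, the coefficient of $(\xi^1\xi^2)^k$ is $s^{2k}M^{-k/2}\mathrm{He}_k(\sqrt MR^-)/k!$, which does not depend on $m$. Higher powers contribute $O(\omega^{k+1})$. Formulas (4) and (7) prove (ii).

*(iii)* By Theorem 2.2(b), $R^-_{ab}=\varepsilon e_ae_b+o_P(\varepsilon)$, where $e_1=1$ and $e_a=\operatorname{sgn}R^-_{1a}$ for $a\ge2$. By (16), we may replace $\Gamma_m$ with
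$$
\exp\Big(\varepsilon\sum_i\sum_{a<b}e_ae_b\xi_i^a\xi_i^b\Big)
$$
at a cost $o(\varepsilon^{kd})$. The signs disappear because $\pi$ and $\varphi$ are symmetric. The integral then factorizes over the vertices.

Expand each factor in $\varepsilon$. A vertex with two marks contributes $\Delta^2\varepsilon^k/k!+O(\varepsilon^{k+1})$. A vertex with one mark contributes
$$
\frac{\Delta\varepsilon^k}{k!}\,\mathbb E(X_2+\dots+X_m)^k+O(\varepsilon^{k+1}),
$$
where the $X_a$ are independent draws from $\pi$. This expectation is a polynomial in $m$, of degree at most $k/2$, that vanishes at $m=1$. The extrapolation in (4) proves (iii). ∎

### S3.2 Score and curvature

For one network, the first two derivatives of the log-likelihood in the direction $\varphi$ are
$$
S=\sum_i\langle\varphi_i^1\rangle,\qquad H=W-V,
$$
where
$$
V=\sum_i\langle\varphi_i^1\varphi_i^2\rangle,\qquad W=\sum_{i\ne j}\langle\varphi_i^1\varphi_j^1-\varphi_i^1\varphi_j^2\rangle .
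$$
Differentiating the total probability gives $\mathbb ES=0$ and $\mathbb ES^2=-\mathbb EH$.

**Lemma S3.2.** *Suppose that $\kappa:=M\rho^k$ is bounded. Then $\mathbb ES^2=\Delta^2J+o(\kappa)$. If $\kappa\to0$, then $\mathbb ES^4+\mathbb EH^2=o(\kappa)$. If $\kappa\asymp1$, then $H+\Delta^2M\varepsilon^k/k!\to0$ in $L^2$.*

*Proof.* Write products of brackets using fresh replicas. There are $O(M^d)$ terms involving $d$ distinct vertices. Parts (i) and (ii) of Lemma S3.1 give
$$
\mathbb EV=\Delta^2J+o(\kappa),\qquad|\mathbb EW|\le C\kappa^2,\qquad\mathbb E(S^4+V^2+W^2)\le C(\kappa\rho^{k/3}+\kappa^2).
$$
This settles the case $\kappa\to0$.

If $\kappa\asymp1$, then $M^{1/3}\varepsilon\to\infty$ because $k>3$, and $J\sim M\varepsilon^k/k!$ by Theorem 2.2(b). Parts (i) and (iii) give $\mathbb EV^2=(\mathbb EV)^2+o(1)$. Next,
$$
\mathbb EW^2=\sum_{i\ne j,\ i'\ne j'}\nu\{(\varphi_i^1\varphi_j^1-\varphi_i^1\varphi_j^2)(\varphi_{i'}^3\varphi_{j'}^3-\varphi_{i'}^3\varphi_{j'}^4)\}.
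$$
Terms involving three or four vertices have a vertex with only one mark, so they total $o(1)$. For terms involving two vertices, the four products have the same leading value and cancel. Hence $\mathbb EW^2\to0$. ∎

### S3.3 Proof of Theorem 3.1

If $M^{1/3}\varepsilon\to-\infty$, Theorem 2.2(a) gives
$$
\nu\{\mathrm{He}_k(\sqrt MR)\}\sim(k-1)!!\,(M\rho^2-1)^{k/2}=(k-1)!!\Big(\frac{s^2}{1-s^2}\Big)^{k/2}.
$$
In the other two regimes $\sqrt M\rho\to\infty$, so $J\sim M\nu(R^k)/k!$. This proves (1) and $J\asymp\kappa$.

Now suppose $nJ\to\gamma$, so that $n\kappa$ is bounded. Put $\varphi=\pi-\pi_0$, and assume that $\gamma\Delta^2$ converges to a limit $v$. The laws $\pi_0+t\varphi$, $0\le t\le1$, satisfy Condition 1. Let $\mathcal L(t)$ be the log-likelihood of the $n$ networks along this path, and let $\mathbb E_t$ denote expectation at $t$. We claim that
$$
\sup_{0\le t\le1}\mathbb E_t|\mathcal L''(t)+v|\to0.\tag{17}
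$$

If $\kappa\asymp1$, then $n$ is bounded and Lemma S3.2 gives (17). If $\kappa\to0$, put $I(t)=\mathbb E_tS^2$. By Lemma S3.2 and the Cauchy–Schwarz inequality,
$$
I'(t)=\mathbb E_t(S^3+2SH)=o(\kappa).
$$
Thus $\mathbb E_t\mathcal L''(t)=-nI(0)+o(1)\to-v$. The variance of $\mathcal L''(t)$ is at most $n\mathbb E_tH^2=o(1)$. This proves (17).

Fix $t_0\in[0,1]$. By (17) and a change of measure,
$$
\mathbb E_{t_0}\int_0^1|\mathcal L''(t)+v|\,e^{\mathcal L(t)-\mathcal L(t_0)}\,dt\to0 .
$$
Fix $D>0$, and consider the largest interval around $t_0$ on which $\mathcal L(t)-\mathcal L(t_0)\ge-D$. Uniformly on that interval, under the law at $t_0$,
$$
\mathcal L(t)-\mathcal L(t_0)=(t-t_0)\mathcal L'(t_0)-\tfrac12v(t-t_0)^2+o_P(1).\tag{18}
$$
If $|\mathcal L'(t_0)|+v<D-1$ and the remainder is less than one, the interval must be all of $[0,1]$. The score $\mathcal L'(t_0)$ has bounded variance, and $D$ is arbitrary. Hence (18) holds on $[0,1]$.

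The log-likelihood ratios are thus tight under every $t_0$, so the laws on the path are mutually contiguous. By Le Cam's first lemma [14], any weak limit $Z$ of $\mathcal L'(0)$ under $\pi_0$ satisfies $\mathbb E\exp(tZ-vt^2/2)=1$ for $0\le t\le1$. Therefore $Z\sim N(0,v)$.

Let $S_n(\varphi)$ be the total score at $\pi_0$ in the direction $\varphi$, and define
$$
\zeta_M=\frac{S_n(\pi_1-\pi_0)}{\Delta(\pi_1)\sqrt{nJ}} .
$$
We have shown that $\zeta_M\Rightarrow N(0,1)$. The score is linear in the direction, and the direction
$$
(\pi-\pi_0)-\frac{\Delta(\pi)}{\Delta(\pi_1)}(\pi_1-\pi_0)
$$
has $k$th moment zero. By Lemma S3.2, its total score has variance $o(n\kappa)=o(1)$. Hence $\mathcal L'(0)=\sqrt\gamma\,\Delta(\pi)\zeta_M+o_P(1)$, and (18) completes the proof. ∎

### S3.4 Proof of Corollary 3.2

If $n\kappa\to0$, Lemma S3.2 gives $d_M\le\int_0^1\sqrt{nI(t)}\,dt\to0$. If $nJ\to\gamma\in(0,\infty)$, Theorem 3.1 gives
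$$
d_M\to2\Phi(|\Delta(\pi_1)|\sqrt\gamma/2)-1 .
$$
Together with (1), these two cases prove the formula for $n=1$.

If $n\kappa\to\infty$, we reduce the data. When $\kappa$ is bounded, we discard networks. When $\kappa\to\infty$, we keep one network and resample edges to lower $s$. Along subsequences, $nJ$ can then be made to converge to an arbitrarily large constant. Neither operation increases total variation, so $d_M\to1$. ∎

## S4. Proof of Theorem 3.3: unknown signal strength

Put $\varepsilon_0=M^{-1/k}$. Let $S_s$ be the score at $\pi_0$ in the direction $\pi_1-\pi_0$ when $s$ is known. It suffices to find $\hat S$ and $\hat\varepsilon$ such that
$$
\sup_s\mathbb E_{s,\pi_0}\{(\hat S-S_s)^2+(\hat\varepsilon-\varepsilon)^2/\varepsilon_0^2\}\to0,\tag{19}
$$
where the supremum is over the window. Indeed, we can then set $\hat\zeta=\hat S/\{\Delta(\pi_1)\sqrt{M\hat\varepsilon^k/k!}\}$ and pass to $\pi\in\mathfrak P$ by contiguity.

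The sample space is finite, the window is compact and the loss is convex. By the minimax theorem, (19) follows if the Bayes risk tends to zero for every sequence of priors on the window. Fix such a sequence and regard $s$ as a latent variable, drawn in each replica together with the labels. A bar denotes quantities in this enlarged model. Thus
$$
\bar K=\mathbb E(K_s\mid A),\qquad\bar S=\mathbb E(S_s\mid A),
$$
where $K_s=\langle yy^\top\rangle$ is computed with $s$ known. Jensen's inequality gives $\bar\nu(R^j)\le\mathbb E\,\nu_s(R^j)$.

**Step 1: the overlap is unchanged.** Multiply $s^2$ by a known factor $u\in[1-\eta\varepsilon_0,1]$, where $0<\eta<t_1/4$. The divergences from $\mathbb Q$ satisfy
$$
0\le\mathbb E\,\mathcal K_s(u)-\bar{\mathcal K}(u)\le C\log M .
$$
To see this, note that the difference is the mutual information between $s$ and $A$. The log-likelihood is $CM^{3/2}$-Lipschitz in $s$, so comparison with the uniform mixture over a grid of polynomial size gives the bound.

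The derivation of (15) applies to both models, since $s=1+o(1)$ uniformly. In each, the derivative in $u$ is $M/4$ times the second overlap moment, up to $o(M\varepsilon_0^2)$. Integrating in $u$, and using monotonicity and Theorem 2.2(b), we obtain at $u=1$
$$
\bar\nu(R^2)\ge\mathbb E(\varepsilon-2\eta\varepsilon_0)^2-o(\varepsilon_0^2)-\frac{C\log M}{\eta M\varepsilon_0}.
$$
The last term is $o(\varepsilon_0^2)$ because $k>3$. Letting $\eta\downarrow0$ gives
$$
\mathbb E\|K_s-\bar K\|^2=\mathbb E\,\nu_s(R^2)-\bar\nu(R^2)=o(\varepsilon_0^2).
$$

We have $\operatorname{tr}K_s^2=\langle R^2\rangle$ and $\operatorname{tr}K_s^3=\langle R_{12}R_{13}R_{23}\rangle$. Theorem 2.2(b) therefore shows that $\hat\varepsilon=\|\bar K\|$ satisfies $\hat\varepsilon/\varepsilon\to1$ and $\operatorname{tr}\bar K^3/\varepsilon^3\to1$ in every $L^j$. Also
$$
\bar\nu\{(R^2-\hat\varepsilon^2)^2\}=\bar\nu(R^4)-\mathbb E\hat\varepsilon^4=o(\varepsilon_0^4).
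$$
In the enlarged model, it follows that $|R_{12}|=\hat\varepsilon+o_P(\varepsilon_0)$ and $R_{ab}=|R_{12}|e_ae_b+o_P(\varepsilon_0)$ for signs $e_a$.

**Step 2: the score is unchanged.** Under the cavity posterior of the enlarged model, the cavity labels are still independent draws from $\pi_0$. Lemma S1.1 and (16) therefore hold, with $s^2R^-_{ab}$ replaced by $s_as_bR^-_{ab}$, where $s_a=1+o(1)$ is the signal in replica $a$. By Step 1, the proof of Lemma S3.1(iii) applies with $|R^-_{12}|$ in place of $\varepsilon$. It gives
$$
\mathbb E\bar S^2=M\bar\nu(\varphi_1^1\varphi_1^2)+M(M-1)\bar\nu(\varphi_1^1\varphi_2^2)=\frac{\Delta(\pi_1)^2M\,\mathbb E\varepsilon^k}{k!}+o(1).
$$
By Lemma S3.2, the right side equals $\mathbb ES_s^2+o(1)$. Since $\bar S$ is the conditional expectation of $S_s$, we conclude that $\mathbb E(\bar S-S_s)^2\to0$. The Bayes risk therefore tends to zero. ∎

## S5. Proofs of Lemma 2.1 and Corollary 4.1

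*Proof of Lemma 2.1.* Put $z=u/(1+u)$. Compare the law of $\sqrt u\,X+G$ with $N(0,1+u)$, and bound the Kullback–Leibler divergence between them by the chi-square divergence. This gives
$$
\psi_\pi(u)\le\frac{u-\log(1+u)}2+\sum_{j\ge4,\ j\text{ even}}z^j\,\frac{\{\mathbb E\,\mathrm{He}_j(X)\}^2}{j!}.
$$
Since $1\le\mathbb EX^4\le5$, the coefficient at $j=4$ is at most $1/6$. Cramér's inequality [13] states that $|\mathrm{He}_j(x)|\le\sqrt{j!}\,e^{x^2/4}$. By convexity,
$$
\mathbb Ee^{X^2/4}\le1+(e^{5/4}-1)/5<3/2 .
$$
The sum is thus at most $z^4/6+9z^6/\{4(1-z^2)\}$. On the other hand,
$$
\frac{u^2}4-\frac{u-\log(1+u)}2\ge\frac{u^3}{6(1+u)}=\frac{z^3}{6(1-z)^2}.
$$
For $u\le2$ we have $z\le2/3$, and the ratio of the sum to the last expression is at most
$$
z(1-z)^2+\frac{27}2\cdot\frac{z^3(1-z)}{1+z}\le\frac4{27}+\frac45<1 .
$$
This proves the required inequality on $[0,2]$. The mutual information $u/2-\psi_\pi(u)$ is nondecreasing. For $2\le u\le10$ it follows that $u^2/4-\psi_\pi(u)\ge1-\psi_\pi(2)\ge c$, which completes the proof. ∎

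*Proof of Corollary 4.1.* By Lemma 2.1, the laws $\pi_\lambda$, $\lambda\in\Lambda$, satisfy Condition 1 with common constants. Let $\lambda_0$ and $\lambda_1$ be the endpoints of $\Lambda$, and take $\pi_0=\pi_{\lambda_0}$ and $\pi_1=\pi_{\lambda_1}$. By Theorem 3.1, the experiments converge to $\{N(\lambda,1/\gamma):\lambda\in\Lambda\}$. The asymptotic minimax theorem [14] gives the lower bound.

The bounded-normal problem has a minimax rule $\delta$ that is a posterior mean [7], and is therefore bounded and continuous. Along any sequence $\lambda_M\to\lambda$, Le Cam's third lemma gives
$$
\lambda_0+\zeta_M/\sqrt\gamma\Rightarrow N(\lambda,1/\gamma).
$$
The risk of $\delta(\lambda_0+\zeta_M/\sqrt\gamma)$ thus converges uniformly on $\Lambda$. Multiplying this estimator by $2\sigma s/\sqrt M$ gives the upper bound.

For $n=1$ and unknown $s$, use $\hat\zeta$ and $\hat\gamma=M\hat\varepsilon^4/24$ from Theorem 3.3, and replace the factor $s$ by one. Apply the minimax rule for the point of a finite grid nearest to $\hat\gamma$. The laws $N(\sqrt\gamma(\lambda-\lambda_0),1)$ are continuous in $\gamma$ in total variation, uniformly over $\lambda\in\Lambda$. The limiting excess risk therefore tends to zero with the mesh of the grid. Letting the mesh decrease slowly gives one attaining estimator. ∎
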